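# Rounds, layers and resolution: the limits of intermediate fusion for community detection in multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Late fusion methods for multi-layer networks cluster each layer once and combine the results. Intermediate fusion methods repeatedly send a consensus back to the layers. We determine how much this feedback can achieve in a two-community stochastic blockmodel with $n$ nodes and $M$ layers, each below the Kesten–Stigum threshold. We allow any procedure in which the layers exchange node labelings with a center for $R$ rounds, treat the nodes symmetrically, and distinguish at most $K$ classes of nodes. Computation is unrestricted. We prove that no such procedure beats random guessing when $K(M\log^4 n)^R\le n^{1-\epsilon}$, whatever the densities of the layers. Explicit procedures match this bound up to logarithmic factors per round and the factor $n^\epsilon$. For bounded $K\ge4$ and fixed $R$, the number of layers needed is $n^{1/R+o(1)}$. In sparse networks with $M=n^\alpha$ and $K=n^\beta$, the transition from random guessing to consistency occurs at $\alpha R+\beta=1$. The main step is a concentration theorem: up to the Kesten–Stigum threshold, the posterior distribution given one layer is nearly sub-Gaussian in all directions simultaneously.

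## 1. Introduction

The layers of a multi-layer network can be combined at different stages of an analysis. Early fusion adds the adjacency matrices. Late fusion clusters every layer separately and reconciles the partitions. Intermediate fusion methods, such as co-regularized spectral clustering [12] and linked matrix factorization [23], are computed by iterations that alternate between the individual layers and a consensus.

Paul and Chen [18] studied these methods under the multi-layer stochastic blockmodel (MLSBM). For identically distributed homophilic layers of constant degree, their bounds give consistency of early fusion, and of the global optimizer of the co-regularized objective, once the number of layers $M$ grows faster than $\log n$. Their simulations show late fusion performing poorly on sparse layers, and they conjecture that intermediate fusion gains by sharing information during the computation. They leave open the extension of their guarantees from optimizers to algorithms.

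Later work has sharpened the theory for estimators with direct access to all layers [9, 13, 14]. Agterberg [1] analyzes an iterative algorithm for orthogonal linked matrix factorization in a common subspace model. On the negative side, Baharav et al. [3] show that stacking the singular vectors of a fixed number of matrices fails when each matrix is below its spectral threshold. These results do not say how much sharing is necessary, or whether better computations within the layers could replace it.

In this article we answer these questions for layers that are individually below the Kesten–Stigum threshold. We show that one round of sharing multiplies the information held by the center by at most $O(M\log^3 n)$, however the layers process their data. Consistency requires information of order $n$. Thus the guarantees of [18] cannot be extended to a bounded number of iterations at bounded precision: $R$ iterations require $n^{1/R-o(1)}$ layers. We also construct procedures that attain the exponent $1/R$.

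Bounding the growth of information round by round is an idea used by Price and Woodruff [20] and by Simchowitz, El Alaoui and Recht [21]. In those works the answers are linear measurements. Here a layer may apply any symmetric function to its whole graph, and the queries it receives depend on its earlier answers. We therefore need to control the posterior given one layer in every direction, on events of exponentially small probability.

The published bounds we know of do not give this control. Impossibility of detection below the threshold is due to Mossel, Neeman and Sly [16], and [19, 22] give quantitative bounds for pairs of nodes. For the Sherrington–Kirkpatrick model, the covariance matrix is bounded throughout the high temperature phase [5, 7], which is a statement about second moments. Liu et al. [15] prove modified log-Sobolev inequalities for related sparse Ising models, but only up to a constant fraction of the threshold. Our concentration theorem holds up to the threshold and at every density. Its proof combines the classical high temperature expansion [2, 10] with matrices indexed by sets of nodes, a device used for tensor norms in [25].

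Section 2 defines the procedures and Section 3 the model. Section 4 states the results, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Methods and algorithms

Let $A^{(1)},\dots,A^{(M)}$ be the adjacency matrices of $M$ simple graphs on $[n]=\{1,\dots,n\}$. A *labeling* assigns to each node a symbol from an alphabet of size $n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural.

### 2.1 Fusion procedures

A *fusion procedure with $R$ rounds* is a conversation between the layers and a center, which does not observe the graphs. Round $t$ has two steps.

1. The center sends each layer $m$ a labeling $y_t^{(m)}$. This is an arbitrary, possibly randomized, function of all previous answers.
2. Layer $m$ answers with a labeling $x_t^{(m)}$, drawn from a distribution $\psi_{m,t}(\cdot\mid A^{(m)},\eta_t^{(m)})$. Here $\eta_t^{(m)}=(y_1^{(m)},x_1^{(m)},\dots,x_{t-1}^{(m)},y_t^{(m)})$ is the history of that layer.

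After round $R$ the center computes an arbitrary estimate of the communities.

We require the layers to be *equivariant*: for every permutation $\pi$ of the nodes,

$$\psi_{m,t}(\pi x\mid \pi A,\pi\eta)=\psi_{m,t}(x\mid A,\eta). \tag{2.1}$$

This says that the analysis of a layer does not depend on the order in which its nodes are listed. The center need not be equivariant, and all parties may know the model parameters.

A collection of labelings divides the nodes into *classes*, two nodes being in the same class when every labeling gives them the same symbol. The procedure has *resolution* $K$ if, for each $m$, the labelings sent to and from layer $m$ have at most $K$ classes, almost surely.

### 2.2 Examples

*Late fusion.* Majority voting and the module allegiance method [4] use one partition from each layer. They have $R=1$, and $K$ is the largest number of groups in a partition. Any clustering algorithm becomes equivariant if the nodes are first shuffled at random.

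*Co-regularized spectral clustering.* The center sends a consensus embedding $U^*$, and layer $m$ returns leading eigenvectors of $A^{(m)}+\gamma_mU^*U^{*T}$, with signs and bases chosen at random. If the embeddings are stored with $B\le\log_2n$ bits per node, then $R$ iterations have resolution $K\le4^{BR}$.

*Linked matrix factorization.* In a gradient or quasi-Newton method for $\sum_m\|P^TA^{(m)}P\|_F^2$, the center sends $P$ and layer $m$ returns $A^{(m)}PP^TA^{(m)}P$. With $B$ bits per node we again have $K\le4^{BR}$.

*Full resolution.* When $K=n$, the center can give every node a different symbol. Condition (2.1) is then no restriction, and the layers can report edges, as in early fusion.

Counting bits does not explain the limitations of these procedures. Even a binary labeling has room for about $n/\log n$ edges. Our lower bound comes from the symmetry (2.1).

## 3. Models and mis-clustering

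Let $\sigma$ be uniform on $\{\pm1\}^n$. Given $\sigma$, all edges of all layers are independent. In layer $m$, nodes $i\ne j$ are joined with probability $p_m\in(0,1)$ if $\sigma_i=\sigma_j$, and with probability $q_m\in(0,1)$ otherwise. Put

$$\rho_m=\frac{p_m+q_m}2,\qquad \delta_m=\frac{p_m-q_m}2,\qquad \lambda_m=\frac{n\delta_m^2}{\rho_m(1-\rho_m)}. \tag{3.1}$$

The parameters may depend on $n$, and each layer may be homophilic or heterophilic.

In the constant degree regime $p_m=a/n$, $q_m=b/n$, the signal to noise ratio $\lambda_m$ tends to $(a-b)^2/\{2(a+b)\}$. The Kesten–Stigum threshold is $\lambda_m=1$. A single layer allows detection above it [11, 17] and not below it [16].

The mis-clustering rate $r$ is the fraction of wrongly assigned nodes, minimized over permutations of the community names. For $\hat\sigma\in\{\pm1\}^n$,

$$1-2r=|\langle\hat\sigma,\sigma\rangle|/n.$$

A procedure is *consistent* if $r\to0$ in probability. Random guessing gives $r\to1/2$.

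## 4. Lower bounds and consistency results

We begin with the concentration theorem, which concerns a single layer.

**Theorem 1.** *Fix $\lambda_0<1$ and $\epsilon>0$. There are constants $C$ and $n_0$, depending only on $\lambda_0$ and $\epsilon$, with the following properties. Let $n\ge n_0$, let $A$ be a layer with $\lambda\le\lambda_0$, and put $\Lambda=C\log^3n$.*

*(i) The random variable*

$$\Xi(A)=\sup_{h\in\mathbb R^n}\ e^{-\Lambda\|h\|^2}\,\mathbb E\big[e^{\langle h,\sigma\rangle}\mid A\big]$$

*satisfies $\mathbb E\,\Xi(A)\le\exp(n^\epsilon)$.*

*(ii) Let $W$ be any discrete random variable defined jointly with $(\sigma,A)$. Let $P$ be an orthogonal projection of rank at most $K$ that is determined by $(A,W)$. Then*

$$\mathbb E\|P\sigma\|^2\le8\Lambda\,\{I(\sigma;W\mid A)+K+n^\epsilon\}.$$

Taking $W$ constant shows that every estimator based on one layer has $\mathbb E\langle\hat\sigma,\sigma\rangle^2\le n^{1+o(1)}$, while random guessing gives $n$. In general, part (ii) says that a layer can amplify side information only by a polylogarithmic factor. The side information may depend on the layer itself in any way.

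### 4.1 Lower bound for fusion procedures

**Theorem 2.** *Fix $\lambda_0<1$ and $\epsilon>0$, and assume $\lambda_m\le\lambda_0$ for all $m$. There are constants $C$ and $n_0$, depending only on $\lambda_0$ and $\epsilon$, such that for $n\ge n_0$ every fusion procedure with $R\ge1$ rounds and resolution $K$ satisfies*

$$\mathbb E(1-2r)^2\le\frac{(K+n^\epsilon)\,(CM\log^3n)^R}{n}.$$

*In particular, $r\to1/2$ in probability if, for some fixed $\epsilon>0$,*

$$K(M\log^4n)^R\le n^{1-\epsilon}. \tag{4.1}$$

Here $K$, $M$ and $R$ may all grow with $n$, and every layer may be used in every round.

For the two iterative algorithms of Section 2.2, the theorem shows that beating random guessing requires

$$R\ge(1-o(1))\,\frac{\log n}{\log(4^BM\log^4n)}.$$

Rounds spent on initialization count towards $R$. If $M$ is polylogarithmic and $B=O(\log\log n)$, then at least of order $\log n/\log\log n$ rounds are needed. No choice of tuning parameters, and no other equivariant update within the layers, avoids this.

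The obstruction persists with more communities.

**Corollary 1.** *Fix $k\ge3$. Let the nodes have independent uniform labels in $[k]$, with connection probabilities $p_m$ within and $q_m$ between communities. Define $\lambda_m$ by (3.1), and assume $2\lambda_m/k\le\lambda_0$ for all $m$ and a fixed $\lambda_0<1$. Under (4.1), every fusion procedure has $r\to1-1/k$ in probability.*

### 4.2 Consistency results

The next theorem shows that the dependence on $M$, $R$ and $K$ in Theorem 2 is essentially correct, and that the range $\lambda_0<1$ cannot be extended beyond the threshold.

**Theorem 3.** *In the two-community model, a consistent fusion procedure with polynomial running time exists in each of the following cases.*

*(i) We have $c\le\lambda_m\le1$ for all $m$ and a fixed $c>0$, the resolution is $K=4$, and $(M/\log^8n)^R\ge n$.*

*(ii) We have $p_m=a/n$ and $q_m=b/n$ for fixed positive $a\ne b$. Moreover $M=\lfloor n^\alpha\rfloor$ and $K=\lfloor n^\beta\rfloor$, where $\alpha,\beta>0$ and $R\ge1$ are fixed and $\alpha R+\beta>1$.*

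*(iii) We have $p_m=a/n$ and $q_m=b/n$ for fixed positive $a,b$ with $(a-b)^2>2(a+b)$. Moreover $R=1$, $K=2$ and $M\to\infty$.*

To interpret Theorems 2 and 3, suppose that $c\le\lambda_m\le\lambda_0<1$ for all $m$.

First let $R$ be fixed and $4\le K\le n^{o(1)}$. The number of layers needed for consistency is then

$$M=n^{1/R+o(1)}$$

at every density. A single round of feedback reduces the requirement from about $n$ layers to about $\sqrt n$.

Next let $\log\log n\ll\log M\ll\log n$, with $K$ as before. The smallest number of rounds that gives consistency is

$$R=(1+o(1))\,\frac{\log n}{\log M}.$$

Finally, consider the constant degree regime with $M=\lfloor n^\alpha\rfloor$, $K=\lfloor n^\beta\rfloor$ and fixed $R$. The best mis-clustering rate tends to $1/2$ if $\alpha R+\beta<1$, and to $0$ if $\alpha R+\beta>1$. Late fusion, intermediate fusion and full resolution therefore lie on the single boundary $KM^R=n^{1+o(1)}$.

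## 5. Conclusions and discussions

The value of feedback changes at the Kesten–Stigum threshold of a single layer. For sparse layers above it, one round is consistent with any diverging number of layers. Below it, every bounded number of rounds at bounded resolution requires polynomially many layers. This gives a quantitative form to the explanation proposed in [18] for the advantage of intermediate fusion.

Three gaps remain. Our bounds differ by a polylogarithmic factor in each round, which matters when $M$ is itself polylogarithmic. The dependence on polynomially large $K$ is shown to be sharp only for constant degrees. For $k\ge3$, the condition of Corollary 1 comes from a reduction to two communities, and we do not claim that it is optimal.

The lower bound concerns messages of limited resolution. It does not cover embeddings exchanged in exact real arithmetic. No bound for arbitrary equivariant updates could do so, since a real vector with distinct entries identifies every node.

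## Appendix: Proofs

### A counting lemma

We identify a graph on $[n]$ with its edge set. Its nodes are the endpoints of its edges, and a leaf is a node of degree one.

**Lemma 1.** *Fix $S\subset[n]$ with $|S|=j\ge0$, integers $s\ge v\ge0$ and $L\ge0$ with $s\ge1$, and $0<x\le1$. The number of graphs with $s$ edges and exactly $v$ nodes outside $S$, at most $L$ of which are leaves, is at most*

$$n^s\Big(\frac{2s}{nx^2}\Big)^{s-v}e^{3x(v+j)}\,x^{-2L}.$$

*Proof.* There are at most $n^v/v!$ choices for the nodes outside $S$. By pairing half-edges, at most $(2s-1)!!/\prod d_i!\le2^ss!/\prod d_i!$ graphs have a given degree sequence $(d_i)$.

For an admissible sequence with $L'\le L$ leaves outside $S$, multiply $\prod1/d_i!$ by $x^{\sum d_i-2s}x^{2(L'-L)}\ge1$. Then sum over all sequences with $d_i\ge0$ on $S$ and $d_i\ge1$ on the other $v$ nodes. This gives

$$\sum_{(d_i)}\prod_i\frac1{d_i!}\le x^{-2s-2L}e^{xj}\,(x^3+e^x-1-x)^v\le x^{-2s-2L}e^{xj}\Big(\frac{x^2}2e^{3x}\Big)^v.$$

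The result follows from $s!/v!\le s^{s-v}$. ∎

### Proof of Theorem 1

We may assume that $\epsilon\le1$ and $\lambda_0=e^{-2\kappa}$ with $0<\kappa\le1$. Put $C_0=2/(1-e^{-\kappa})$. All constants depend only on $\kappa$ and $\epsilon$. Part (i) takes four steps.

**Step 1: expansion of the likelihood.** Let $\mathbb Q$ be the Erdős–Rényi law with edge probability $\rho$. For a pair $e$ of nodes put

$$w_e=\frac{\delta(A_e-\rho)}{\rho(1-\rho)}. \tag{A.1}$$

Then $|w_e|\le1$. Under $\mathbb Q$ the $w_e$ are independent, with mean zero and variance $\lambda/n$. Hence

$$|\mathbb E_{\mathbb Q}w_e^t|\le\lambda/n\qquad\text{for every integer }t\ge1. \tag{A.2}$$

For a graph $H$, let $\partial H$ be its set of nodes of odd degree, and let $w(H)=\prod_{e\in H}w_e$. Write $u^S=\prod_{i\in S}u_i$. The likelihood ratio of the layer given $\sigma$, relative to $\mathbb Q$, is

$$L_\sigma=\prod_{i<i'}(1+w_{ii'}\sigma_i\sigma_{i'})=\sum_Hw(H)\sigma^{\partial H}.$$

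By Bayes' formula, $\mathbb E\,\Xi=\mathbb E_{\mathbb Q}\sup_he^{-\Lambda\|h\|^2}Z(h)$, where

$$Z(h)=2^{-n}\sum_\sigma L_\sigma e^{\langle h,\sigma\rangle}=\prod_i\cosh h_i\ \sum_Hw(H)(\tanh h)^{\partial H}.$$

Let $\mathcal H_j=\{H:|\partial H|=2j\}$. For $\mathcal F\subset\mathcal H_j$ define

$$Y(\mathcal F)=j!\sup_{\|u\|\le1}\Big|\sum_{H\in\mathcal F}w(H)u^{\partial H}\Big|.$$

For any $\Lambda_1>0$,

$$Z(h)\le e^{\|h\|^2/2}\sum_jY(\mathcal H_j)\frac{\|h\|^{2j}}{j!}\le e^{(\Lambda_1+1/2)\|h\|^2}\sum_{j\le n/2}Y(\mathcal H_j)\Lambda_1^{-j}.$$

It therefore suffices to prove, with $\Lambda_1=C\log^3n$, that

$$\mathbb E_{\mathbb Q}Y(\mathcal H_j)\le\exp(Cn^{\epsilon/2})\,\Lambda_1^j\qquad(0\le j\le n/2). \tag{A.3}$$

**Step 2: graphs with many edges.** For $\|u\|\le1$ we have $\sum_{|S|=t}(u^S)^2\le1/t!$. Group the graphs by $\partial H$ and apply the Cauchy–Schwarz inequality. Since $(j!)^2\le(2j)!$ and the $w(H)$ are orthogonal under $\mathbb Q$,

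$$\mathbb E_{\mathbb Q}Y(\mathcal F)^2\le\sum_{H\in\mathcal F}(\lambda/n)^{|H|}. \tag{A.4}$$

Put $\lambda_1=e^{-\kappa}$. Let $\tau$ be uniform on $\{\pm1\}^n$, let $\Sigma=\sum_i\tau_i$, and let $g$ be standard normal. For $0\le z\le1$,

$$\begin{aligned}
\sum_H(\lambda_1/n)^{|H|}z^{|\partial H|}
&=\mathbb E\prod_{i<i'}\Big(1+\frac{\lambda_1\tau_i\tau_{i'}}n\Big)\prod_i(1+z\tau_i)\\
&\le\mathbb E\,e^{\lambda_1\Sigma^2/(2n)+z\Sigma}
=\mathbb E\cosh^n\big(z+g\sqrt{\lambda_1/n}\big)\\
&\le(1-\lambda_1)^{-1/2}\exp\Big\{\frac{nz^2}{2(1-\lambda_1)}\Big\}.
\end{aligned}$$

The last step uses $\cosh t\le e^{t^2/2}$. Taking $z=0$ proves (A.3) for $j=0$.

For $j\ge1$, put $y=n/j$ and take $z^2=1/y$. For a constant $C_1\ge1$ we obtain

$$\sum_{H\in\mathcal H_j}(\lambda_1/n)^{|H|}\le C_1(C_1y)^j. \tag{A.5}$$

Together with (A.4), this proves (A.3) when $y$ is bounded by any given constant. Assume from now on that $y$ exceeds a sufficiently large constant, and set

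$$D=\kappa^{-1}j\log(C_1y).$$

Since $\lambda\le e^{-\kappa}\lambda_1$, (A.4) and (A.5) give

$$\mathbb E_{\mathbb Q}Y(\{H\in\mathcal H_j:|H|>D\})^2\le e^{-\kappa D}C_1(C_1y)^j=C_1. \tag{A.6}$$

**Step 3: a matrix for the remaining graphs.** Each component of a graph has an even number of nodes of odd degree. For each $H\in\mathcal H_j$ we can therefore fix a partition $\partial H=S(H)\cup T(H)$ such that *every component of $H$ contains equally many nodes of $S(H)$ and of $T(H)$*.

Define a matrix indexed by the $j$-element subsets of $[n]$ by

$$N_{S,T}=\sum_{\substack{H\in\mathcal H_j,\ |H|\le D\\ S(H)=S,\ T(H)=T}}w(H).$$

Since $u^{\partial H}=u^{S(H)}u^{T(H)}$ and $\sum_{|S|=j}(u^S)^2\le1/j!$,

$$Y(\{H\in\mathcal H_j:|H|\le D\})\le\|N\|. \tag{A.7}$$

Choose

$$\ell=\lceil(\epsilon/4)\log y\rceil,\qquad x=\frac{\kappa}{2\ell+3}.$$

Then $4^\ell\le4y^{\epsilon/2}$ and $D/n=\log(C_1y)/(\kappa y)$. Because $y$ is large,

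$$\frac{4^{\ell+1}\ell D}{nx^2}\le\frac12. \tag{A.8}$$

**Step 4: the trace.** Expand $\operatorname{tr}(NN^T)^\ell$. A term is indexed by sets $S_1,\dots,S_{2\ell}$ and graphs $H_1,\dots,H_{2\ell}$ with $\{S(H_i),T(H_i)\}=\{S_i,S_{i+1}\}$, where $S_{2\ell+1}=S_1$.

Let $U=\bigcup_iH_i$, which has at most $2\ell D$ edges. By (A.2), the expectation of the term is at most $(\lambda/n)^{|U|}$ in absolute value. Let $U'$ be the union of the components of $U$ that meet $S_1$, and let $U''=U\setminus U'$. We use three facts.

* By the choice of the partitions, each component of $U$ contains equally many nodes of $S_i$ and $S_{i+1}$. Hence all the sets $S_i$ lie in $U'$.
* A leaf of $U$ is a leaf of some $H_i$, so it lies in $S_i\cup S_{i+1}$. Hence $U'$ has at most $2\ell j$ leaves and $U''$ has none.
* Let $c(U)$ be the cycle rank, that is, edges minus nodes plus components. Subgraphs of $U$ with a prescribed set of odd nodes form a coset of the binary cycle space, if any exist. So $U$ and the sets $S_i$ leave at most $4^{\ell c(U)}=4^{\ell c(U')}4^{\ell c(U'')}$ choices for $H_1,\dots,H_{2\ell}$.

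Fix $S_1$. For an upper bound we sum over $U'$ and $U''$ separately.

Suppose $U'$ has $s$ edges and $v$ nodes outside $S_1$. It has at most $j$ components, so $0\le c(U')\le s-v$. The number of choices for $S_2,\dots,S_{2\ell}$ is at most

$$\binom{v+j}j^{2\ell}\le x^{-2\ell j}e^{2\ell x(v+j)}.$$

Apply Lemma 1 with $L=2\ell j$, and recall that $(2\ell+3)x=\kappa$. The contribution of $U'$ and these sets is at most

$$\sum_{0\le v\le s\le2\ell D}\lambda^s\Big(\frac{4^\ell\,2s}{nx^2}\Big)^{s-v}e^{\kappa(v+j)}x^{-6\ell j}
\le e^{\kappa j}x^{-6\ell j}\sum_{0\le v\le s}e^{-\kappa s}2^{-(s-v)}
\le C_0e^{j}x^{-6\ell j},$$

where we used (A.8).

A component of $U''$ with $s$ edges and $v$ nodes has $s\ge v$ and cycle rank $s-v+1$. Apply Lemma 1 with $j=L=0$. The same summation shows that the total of the weights $(\lambda/n)^s4^{\ell(s-v+1)}$ over all possible components is at most $C_04^\ell$. Weights multiply over components, so the contribution of $U''$ is at most $\exp(C_04^\ell)$.

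There are at most $(ey)^j$ choices of $S_1$. Therefore

$$\mathbb E_{\mathbb Q}\|N\|^{2\ell}\le C_0\exp(C_04^\ell)\,(e^2y)^j\,x^{-6\ell j}.$$

We have $y^{1/(2\ell)}\le e^{2/\epsilon}$, $4^\ell\le4n^{\epsilon/2}$ and $x^{-1}=O(\log n)$. Jensen's inequality gives

$$\mathbb E_{\mathbb Q}\|N\|\le\exp(4C_0n^{\epsilon/2})\,(C\log^3n)^j.$$

With (A.6) and (A.7), this proves (A.3), and hence part (i).

**Part (ii).** Let $\mu_A$ be the law of $\sigma$ given $A$. For a fixed projection $P$ of rank at most $K$, put $h=Pg/(2\sqrt\Lambda)$, where $g$ is now a standard normal vector. Averaging the definition of $\Xi$ over $g$ gives

$$\int e^{\|P\sigma\|^2/(8\Lambda)}\,d\mu_A\le\Xi(A)\,\mathbb E e^{\|Pg\|^2/4}\le2^{K/2}\,\Xi(A).$$

This holds for all such $P$ simultaneously.

Let $\nu$ be the law of $\sigma$ given $(A,W)$. The variational inequality

$$\int f\,d\nu\le\mathrm{KL}(\nu\,\|\,\mu)+\log\int e^f\,d\mu \tag{A.9}$$

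yields

$$\frac{\mathbb E[\|P\sigma\|^2\mid A,W]}{8\Lambda}\le\mathrm{KL}(\nu\,\|\,\mu_A)+K+\log\Xi(A).$$

The first term on the right has expectation $I(\sigma;W\mid A)$. By part (i) and Jensen's inequality, the last has expectation at most $n^\epsilon$. ∎

### Proof of Theorem 2

By conditioning on its random seed, we may assume that the center is deterministic. Let $\mathcal T_t$ consist of all answers in the first $t$ rounds. It determines all queries up to round $t+1$. Define

$$J_{m,t}=I(\sigma;x_t^{(m)}\mid\mathcal T_{t-1}),\qquad J_t=\sum_{s\le t}\sum_mJ_{m,s},\qquad J_0=0.$$

**Step 1: the information available to a layer.** The joint law of $\sigma$, the layers and $\mathcal T_t$ is

$$2^{-n}\prod_m\Big\{\mathbb P_m(A^{(m)}\mid\sigma)\prod_{s\le t}\psi_{m,s}(x_s^{(m)}\mid A^{(m)},\eta_s^{(m)})\Big\}. \tag{A.10}$$

So, given $(\sigma,\mathcal T_{t-1})$, the pairs $(A^{(m)},x_t^{(m)})$ are independent over $m$. Mutual information is subadditive for conditionally independent observations. The chain rule therefore gives

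$$I(\sigma;\mathcal T_t)\le J_t,\qquad I(\sigma;\mathcal T_t\mid A^{(m)})\le\sum_{s\le t}\sum_{m'}I(\sigma;x_s^{(m')}\mid\mathcal T_{s-1},A^{(m)}).$$

The terms with $m'=m$ vanish. A term with $m'\ne m$ is at most $I(\sigma,A^{(m)};x_s^{(m')}\mid\mathcal T_{s-1})$, which equals $J_{m',s}$ by the same conditional independence. Also, $x_t^{(m)}$ is independent of $\sigma$ given $(A^{(m)},\mathcal T_{t-1})$. Hence

$$I(\sigma;\mathcal T_{t-1},x_t^{(m)}\mid A^{(m)})\le J_{t-1}. \tag{A.11}$$

**Step 2: the information in one answer.** Fix $m$ and $t$, and write $x=x_t^{(m)}$ and $\eta=\eta_t^{(m)}$. By (A.10),

$$\mathbb P(x\mid\sigma,\mathcal T_{t-1})=\frac{\sum_A\mathbb P_m(A\mid\sigma)\prod_{s\le t}\psi_{m,s}(x_s^{(m)}\mid A,\eta_s^{(m)})}{\sum_A\mathbb P_m(A\mid\sigma)\prod_{s<t}\psi_{m,s}(x_s^{(m)}\mid A,\eta_s^{(m)})}.$$

This depends only on $(x,\sigma,\eta)$. By (2.1), it is unchanged when all three are permuted together.

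Write $G_\eta$ for the group of permutations fixing $\eta$, and similarly for other subscripts. The conditional probability is constant on the orbit $G_{\eta,\sigma}x$, so it is at most $1/|G_{\eta,\sigma}x|$.

Consider the labelings $x$ for which $(\eta,x)$ has at most $K$ classes. The orbit $G_\eta x$ is determined by at most $K$ triples, each consisting of a class of $\eta$, a symbol and a count. There are thus at most $(n+1)^{3K}$ such orbits, and

$$\bar p(x\mid\eta)=\frac{(n+1)^{-3K}}{|G_\eta x|}$$

has total mass at most one on these labelings. Using $\bar p$ as a reference measure gives

$$J_{m,t}\le\mathbb E\log\frac{\mathbb P(x\mid\sigma,\mathcal T_{t-1})}{\bar p(x\mid\eta)}\le3K\log(n+1)+\mathbb E\log\frac{|G_\eta x|}{|G_{\eta,\sigma}x|}.$$

Let the classes $c$ of $(\eta,x)$ have sizes $n_c$, and put $s_c=\sum_{i\in c}\sigma_i$. By the orbit–stabilizer theorem,

$$\frac{|G_\eta x|}{|G_{\eta,\sigma}x|}=\frac{|G_\eta\sigma|}{|G_{\eta,x}\sigma|}\le\prod_c2^{n_c}\binom{n_c}{(n_c+s_c)/2}^{-1}\le(n+1)^K\exp\Big(\sum_c\frac{s_c^2}{n_c}\Big).$$

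The last step uses the entropy bound for binomial coefficients,

$$\binom{N}{N(1+u)/2}\ge\frac{2^Ne^{-Nd(u)}}{N+1},$$

where $d(u)\le u^2$ is the Kullback–Leibler divergence of Bernoulli$((1+u)/2)$ from Bernoulli$(1/2)$.

The sum $\sum_cs_c^2/n_c$ equals $\|P\sigma\|^2$, where $P$ projects onto the span of the indicators of the classes. Thus

$$J_{m,t}\le4K\log(n+1)+\mathbb E\|P\sigma\|^2. \tag{A.12}$$

**Step 3: the recursion.** Apply Theorem 1(ii) with $A=A^{(m)}$ and $W=(\mathcal T_{t-1},x)$. We may assume $\Lambda\ge\log(n+1)$. By (A.11) and (A.12),

$$J_{m,t}\le12\Lambda\,(J_{t-1}+K+n^\epsilon).$$

Summing over $m$ and iterating gives

$$J_R+K+n^\epsilon\le(K+n^\epsilon)(13M\Lambda)^R.$$

For a fixed $\hat\sigma$ and a uniform $\sigma$, Gaussian averaging gives $\mathbb E\exp\{\langle\hat\sigma,\sigma\rangle^2/(4n)\}\le\sqrt2$. Apply (A.9) to the law of $\sigma$ given $\mathcal T_R$, with $\mu$ uniform. This gives

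$$\mathbb E(1-2r)^2\le\frac4n\{I(\sigma;\mathcal T_R)+1\}\le\frac4n(K+n^\epsilon)(13M\Lambda)^R,$$

which is the first assertion. The second follows by using the first with $\epsilon/2$ in place of $\epsilon$. ∎

### Proof of Corollary 1

Fix two communities and let $V$ be their union. Let $\zeta$ be the true labeling with these two communities merged, and let $\sigma\in\{\pm1\}^V$ distinguish between them. Condition on $\zeta$. With probability tending to one, $|V|=(2/k+o(1))n$.

The vector $\sigma$ is uniform, and its posterior given a layer depends only on the subgraph induced on $V$. That subgraph is a two-community blockmodel with signal to noise ratio $\lambda_m|V|/n\le(1+\lambda_0)/2$. So Theorem 1 applies to it.

Repeat the proof of Theorem 2 conditionally on $\zeta$. Step 1 is unchanged. In Step 2 the probability of $x$ is invariant under simultaneous permutation of $(x,\sigma,\eta,\zeta)$, so we replace $\eta$ by $(\eta,\zeta)$. This gives at most $kK$ classes, and the products over $c$ run over the classes contained in $V$.

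Under (4.1), Step 3 shows that $\sum_{i\in V}z_i\sigma_i=o(n)$ in probability for every sign vector $z$ computed by the center. Apply this to the constant vector and to the $\pm1$ indicator of each estimated community. Each estimated community then contains equally many nodes of the two true communities, up to $o(n)$.

This holds for every pair of true communities. Hence every matching of estimated to true communities assigns $n/k+o(n)$ nodes correctly. ∎

### Proof of Theorem 3

We condition on $\sigma$ throughout. In parts (i) and (ii), each round uses a new batch of layers. The other layers receive and return constant labelings.

**Part (i).** Replace $R$ by $\min\{R,\lfloor\log n\rfloor\}$, and form $R$ disjoint batches of a common odd size $M'\ge M/(2\log n)$. Put $L=20\log n$.

The center starts with a uniform vector $y_0\in\{\pm1\}^n$. In round $t$ it sends $y_{t-1}$ to batch $t$. With $w$ as in (A.1), a layer in that batch computes

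$$v_i=\frac c{\lambda_m}\sum_{i'\ne i}w_{ii'}\,y_{t-1,i'}.$$

It returns independent random signs $x_i$ whose means are $v_i/L$, truncated to $[-1,1]$. The center lets $y_{t,i}$ be the majority of the answers at node $i$, and finally outputs $y_R$. The layers are equivariant and the resolution is four.

Let $\omega_t=\langle y_t,\sigma\rangle/n$. After replacing $\sigma$ by $-\sigma$ if necessary, $\omega_0\ge n^{-1/2}/\log n$ with probability $1-o(1)$. Condition on the first $t-1$ rounds, and suppose $\omega_{t-1}\ge n^{-1/2}/\log n$.

We have $\mathbb E w_{ii'}=\sigma_i\sigma_{i'}\lambda_m/n$ and $\mathbb Ew_{ii'}^2\le2\lambda_m/n$. So $\sigma_iv_i$ has mean $c\,\omega_{t-1}+O(1/n)$, variance at most $2$, and independent summands bounded by $1$. Bernstein's inequality gives $\mathbb P(|v_i|>L)\le n^{-10}$. Since $|v_i|\le n$,

$$\mathbb E\,\sigma_ix_i\ge\mu:=\frac{c\,\omega_{t-1}}{2L}.$$

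The majority of $M'$ independent signs with means at least $\mu$ has mean at least

$$\max\big\{c_1\min(1,\sqrt{M'}\mu),\ 1-2e^{-M'\mu^2/2}\big\}, \tag{A.13}$$

where $c_1>0$ is an absolute constant. The second bound is Hoeffding's inequality. For the first, monotonicity lets us take all means equal to $\mu$. The derivative in $\mu$ of the mean of the majority is then

$$M'\binom{M'-1}{(M'-1)/2}2^{1-M'}(1-\mu^2)^{(M'-1)/2},$$

which is at least $c_1\sqrt{M'}$ for $\mu\le1/\sqrt{M'}$.

It follows that $\mathbb E\omega_t\ge2\min(c_2,g\omega_{t-1})$, where $g=c_3\sqrt{M'}/\log n$ and $c_2,c_3>0$ depend only on $c$. For large $n$ we have $g^2\ge(M/\log^8n)\log^4n$. The hypothesis therefore gives

$$g\ge\log^2n,\qquad g^R\ge\sqrt n\log^2n.$$

If $R$ was reduced to $\lfloor\log n\rfloor$, the second inequality follows from the first.

Each edge or rounding variable in the batch affects at most two coordinates of $y_t$. So each nonconstant term of the Hoeffding decomposition occurs in at most two coordinates, and $\operatorname{Var}\omega_t\le2/n$. Chebyshev's inequality gives $\omega_t\ge\min(c_2,g\omega_{t-1})$, except with probability at most $2/\log^2n$.

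A union bound over the rounds shows that $g\omega_{R-1}\ge\min(c_2g,\log n)$ with probability $1-o(1)$. In the last round, therefore, $M'\mu^2\to\infty$. The second bound in (A.13) gives $\omega_R\to1$ in probability.

**Part (ii).** Multiplying $\alpha$ and $\beta$ by a common factor at most one, we may assume

$$\beta+\alpha(R-1)<1<\beta+\alpha R. \tag{A.14}$$

We may also assume $\sum_i\sigma_i=o(n)$. Put

$$d=\frac{a+b}2,\quad\theta=\frac{a-b}{a+b},\quad M'=\Big\lfloor\frac MR\Big\rfloor,\quad J=\Big\lfloor\frac{K-1}2\Big\rfloor,\quad s_t=(M'd)^t.$$

The center maintains disjoint sets $S_1^t,\dots,S_J^t$, starting with $S_j^0=\{j\}$. In round $t$ it sends the sets $S_j^{t-1}$ to a batch of $M'$ layers. A layer gives a node outside their union the symbol $j$ if the node has exactly one neighbor in the union and that neighbor lies in $S_j^{t-1}$. All other nodes receive the symbol $0$. The resolution is at most $2J+1\le K$.

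For $t<R$, let $S_j^t$ consist of the nodes that receive $j$ from one layer of the batch and $0$ from all the others. We claim that, with probability $1-o(1)$, uniformly in $j$ and $t<R$,

$$|S_j^t|=(1+o(1))s_t,\qquad\sum_{i\in S_j^t}\sigma_i=(\theta^t\sigma_j+o(1))s_t. \tag{A.15}$$

This holds for $t=0$. Suppose it holds for $t-1$, where $t\le R$. By (A.14), the union of the current sets has size $o(n)$. Given the past, the symbols of the outside nodes are independent over nodes and layers. An outside node $i$ receives $j$ from a given layer with probability

$$\frac{ds_{t-1}}n\{1+\theta^t\sigma_i\sigma_j+o(1)\}. \tag{A.16}$$

If $t<R$, then $Js_t=o(n)$. So $i$ joins $S_j^t$ with probability $(s_t/n)\{1+\theta^t\sigma_i\sigma_j+o(1)\}$, independently over $i$. Since $s_t$ grows polynomially in $n$, Chernoff's bound within each community and a union bound over $j$ prove (A.15).

In round $R$, let $X_{ij}$ count the layers that give the outside node $i$ the symbol $j\in[J]$. Put $\mu=s_R/n$. By (A.16),

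$$\mathbb EX_{ij}=\mu\{1+\theta^R\sigma_i\sigma_j+o(1)\},$$

and by (A.14), $J\mu$ grows polynomially in $n$.

The matrix $X-\mathbb EX$ is a sum of independent centered matrices, one for each node and layer, each of norm at most $2$. Its two matrix variances have norms at most $3J\mu$ and $3n\mu$. The matrix Bernstein inequality [24, Theorem 1.6] bounds $\mathbb P(\|X-\mathbb EX\|\ge u)$ by $2n\exp\{-u^2/(6n\mu+4u/3)\}$. Hence, with probability $1-o(1)$,

$$\|X-\mathbb EX\|=O\big(\sqrt{n\mu\log n}+\log n\big)=o(\mu\sqrt{nJ}).$$

Thus $X-\mu\mathbf 1\mathbf 1^T$ differs from the rank one matrix $(\mu\theta^R\sigma_i\sigma_j)$ by a vanishing fraction of the norm of the latter. By the Davis–Kahan theorem [6], the signs of its leading left singular vector agree with $\pm\sigma$ on all but $o(n)$ outside nodes. The remaining $o(n)$ nodes are assigned arbitrarily.

**Part (iii).** We use the following result of [11, 17]. If $(a-b)^2>2(a+b)$, there are $c>0$ and a polynomial time algorithm that, from one layer, returns $x\in\{\pm1\}^n$ with $|\langle x,\sigma\rangle|\ge cn$ with probability $1-o(1)$.

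Each layer shuffles its nodes uniformly, runs this algorithm and undoes the shuffle. Write $\tilde x$ for the projection of $x$ orthogonal to $\mathbf 1$. The center averages the resulting rank one matrices, as in distributed principal component analysis [8]:

$$\hat\Gamma=\frac1M\sum_m\tilde x^{(m)}\tilde x^{(m)T}.$$

Let $\Gamma=\mathbb E[\hat\Gamma\mid\sigma]$. Conditional independence gives $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le n^2/M$.

The matrix $\Gamma$ is positive semidefinite, has trace at most $n$, and satisfies $\Gamma\mathbf 1=0$. It commutes with all permutations that preserve $\sigma$. It therefore acts as a scalar on the zero-sum vectors supported on either community, and $\tilde\sigma$ is an eigenvector.

With probability $1-o(1)$ over $\sigma$, both communities have size $n/2+o(n)$ and the eigenvalue of $\tilde\sigma$ is at least $c^2n/2$. The two scalars are then $O(1)$ by the trace bound. Since $\|\hat\Gamma-\Gamma\|=o(n)$ in probability, the Davis–Kahan theorem shows that the signs of the leading eigenvector of $\hat\Gamma$ are consistent. ∎
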